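# On the shape of optimal sampling paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensor moves in a convex planar domain, takes one noisy measurement after each of $n$ equal steps, and the field is restored by thin-plate regularization. Keren and Nissenboim asked which path minimizes the integrated variance of the result. We study this question for a fixed total length as $n\to\infty$. A lower bound is proved for all paths and shown to be asymptotically attained. It is the uncertainty of a plate *clamped* along the best curve, as though the sensor also measured the gradient. Paths of bounded total turning miss this bound by a constant factor, and optimal paths turn through at least $n^{1/12-o(1)}$ radians. For a path which must advance a unit distance along a segment interior to the domain, the cost of the gradient information is found exactly. The critical detour is of order $n^{-1/3}$, and at this order the heading of every asymptotically optimal path oscillates with wavelength $4\pi(\lambda/n)^{1/3}$, where $\lambda$ is the regularization parameter.

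## 1. Sampling along a path

The Bayesian view of regularization attaches a variance to every restored value, so sampling schemes can be compared by the integral of that variance. In section 7.5 of [9], Keren and Nissenboim applied this criterion to a sensor whose consecutive positions are a fixed distance apart. They computed a path incrementally in the unit disk, with step 0.1, and obtained a spiral-like curve. How good can a sampling path be, and what must the best one look like?

With short steps, the noise averages out and the field becomes known along the route. One might therefore expect that it suffices to choose a good smooth route and follow it. This is false. A slight sideways oscillation also reveals the derivative across the route, and its cost in length tends to zero.

### 1.1. The uncertainty of a path

Fix a compact convex set $D\subset\mathbb R^2$ with non-empty interior, a starting point $o\in D$, and $\lambda>0$. Let $H=H^2(D)$, with norm $\|\cdot\|$. The $L^2$ norm is denoted by $\|\cdot\|_2$. The roughness term is
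$$a(u)=\int_D|\nabla^2u|^2=\int_D(u_{xx}^2+2u_{xy}^2+u_{yy}^2).$$
For a non-negative quadratic form $q$ on a subspace of $H$, extended by $+\infty$ elsewhere, put
$$V_z(q)=\sup_u\{2u(z)-q(u)\}=\sup_u\frac{u(z)^2}{q(u)},\qquad U(q)=\int_DV_z(q)\,dz .$$

A *path* is a sequence $P=(p_0,\dots,p_n)$ in $D$ with $p_0=o$ and all steps of the same length $\delta$. It is identified with its polygon, parametrized by arc length. Its uncertainty is $U(P)=U(q_P)$, where
$$q_P(u)=\sum_{i=1}^nu(p_i)^2+\lambda a(u).\tag{1}$$
This is the criterion of [9], without the immaterial factor $1/2$. The *total turning* $T(P)$ is the sum of the unsigned angles between consecutive steps. A path is *optimal* if it minimizes $U$ for the given $n$ and $\delta$.

Theorem 1 identifies the limit of the optimal uncertainty, and theorem 2 bounds the turning from below. Theorem 3 gives the critical detour and the wavelength for a straight crossing. Throughout, $\ell=n^{-1/3}$, and $c,C$ are positive constants independent of $n$.

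## 2. Previous work

### 2.1. Path planning and mobile sampling

Path planning for Gaussian fields has a large algorithmic literature, with guarantees in discrete settings [8, 13] and numerical optimization over parametrized curves [12]. For bandlimited fields, Gröchenig, Romero, Unnikrishnan and Vetterli [7] show that minimizing the path density is ill-posed unless stability margins are prescribed. In static designs, close pairs of points, which in effect measure a derivative, have been found numerically [3]. To our knowledge, neither the limiting value of the problem in [9] nor the shape of its solutions has been determined.

### 2.2. Plates with oscillating boundaries

The underlying mechanism is known in elasticity. Hinged plates are unstable under perturbation of the boundary, which is the Babuška–Sapondzhyan paradox [11]. The closest result is due to Arrieta and Lamberti [1]. For a prescribed periodic boundary $y=\epsilon^\alpha b(x/\epsilon)$, they prove that the limit is hinged if $\alpha>3/2$, is clamped if $\alpha<3/2$, and has an additional boundary term if $\alpha=3/2$. Optimal connected supports have been studied for membranes [2] and for clamped plates [10].

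The present problem differs in three respects:

1. the curve is the unknown, so the lower bounds must cover paths which are neither periodic nor graphs;
2. the oscillation has to be paid for out of a length budget;
3. the measurements are noisy. Without noise, ever faster oscillations clamp the plate at no cost in length. It is the noise that produces a threshold and selects a wavelength.

## 3. Tools for comparing uncertainties

If $q\ge\lambda a$, integrating $u(z)^2\le V_z(q)q(u)$ gives
$$\|u\|^2\le C(1+U(q))\,q(u).\tag{2}$$
The space $H$ embeds compactly in $C^{0,\alpha}(D)$ for every $\alpha<1$. Take $\alpha=9/10$. If $X,Y$ map an interval of bounded length into $D$ and $|X-Y|\le C/n$, then
$$\sqrt n\,\|u\circ X-u\circ Y\|_2\le Cn^{-2/5}\|u\|.\tag{3}$$
This allows sums over a path to be replaced by integrals.

**Lemma 1.** *Let $q_n\ge\lambda a$.*

*(a) If every $u$ with $q(u)<\infty$ is a pointwise limit of functions $u_n$ with $\limsup q_n(u_n)\le q(u)$, then $\liminf U(q_n)\ge U(q)$.*

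*(b) Suppose that $q(u)>0$ for $u\ne0$, and that $\liminf q_n(u_n)\ge q(u)$ whenever $u_n\rightharpoonup u$ in $H$ along a subsequence. Then $\limsup U(q_n)\le U(q)$.*

**Proof.** Part (a) is Fatou's lemma. In (b), $q_n\ge c\|\cdot\|^2$ for large $n$. Otherwise there would be unit vectors with $q_n(u_n)\to0$. Their weak limit would be zero and $a(u_n)\to0$, forcing $\|u_n\|\to0$. Thus the $V_z(q_n)$ are uniformly bounded, and near-maximizers have weakly convergent subsequences. Hence $\limsup V_z(q_n)\le V_z(q)$, and this can be integrated. □

### 3.1. Clamped curves

Let $K$ be the image of a Lipschitz curve $\gamma$ in $D$. Let $H_K$ be the closure in $H$ of the functions vanishing near $K$, and let $q_K$ be $\lambda a$ restricted to $H_K$. The *clamped uncertainty* is $U_c(\gamma)=U_c(K)=U(q_K)$.

If $K$ passes through the center of a disk $B$ of radius $r$ and reaches its boundary, then
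$$\int_{B\cap D}(r^{-4}u^2+r^{-2}|\nabla u|^2)\le C\int_{B\cap D}|\nabla^2u|^2\qquad(u\in H_K),\tag{4}$$
where $C$ depends only on $D$. Indeed, $K$ meets all the parallel chords of $B\cap D$ in a strip of width $r$, and these chords cover an area of at least $cr^2$. Integrate along them, and then use Poincaré's inequality on the convex set $B\cap D$, both for $u$ and for $\nabla u$.

For a non-constant curve, (4) shows that $q_K$ is coercive. So $V_z(q_K)$ is finite, continuous in $z$, and zero on $K$. A bump function shows that the variance is bounded below near any point off the curve. Consequently, for two curves,
$$K\subsetneq K'\quad\Longrightarrow\quad U_c(K')<U_c(K).\tag{5}$$

**Lemma 2.** *Suppose $u_n\rightharpoonup u$ in $H$ and $r_n\to0$. If the integrals of $r_n^{-4}u_n^2+r_n^{-2}|\nabla u_n|^2$ over the $3r_n$-neighborhood of $K$ in $D$ are bounded, then $u\in H_K$.*

**Proof.** Multiply $u_n$ by a standard cutoff, equal to zero within distance $r_n$ of $K$ and to one beyond distance $3r_n$. The products are bounded in $H_K$ and converge to $u$ in $L^2$. □

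### 3.2. Chains and excursions

A *chain* is defined like a path, except that its steps have length at most $\delta$. Its form is again (1), and it is parametrized so that each step takes time $\delta$.

**Lemma 3.** *(a) If $\delta\le\frac12\operatorname{diam}D$, then for every chain $(z_i)$ there is a path $(p_i)$ with the same number of steps and $|p_i-z_i|\le2\delta$.*

*(b) Fix $L$ and $A$, and let $\delta=L/n$. Let $Z$ be a chain of $N$ steps, with $n\le N\le2n$ and $U(Z)\le A$. For large $n$ there is an $n$-step path with*
$$U(P)\le U(Z)+C\Big(\frac{N-n}n+n^{-2/5}\Big),\qquad |P(t)-Z(Nt/n)|\le C\,\frac{N-n+1}{n}.$$

**Proof.** (a) If $|z_{i+1}-p_i|\ge\delta$, step towards $z_{i+1}$. This does not increase the error. Otherwise make any step of length $\delta$ inside $D$, after which the error is at most $2\delta$.

(b) Put $\varrho=n/N$ and $Sz=o+\varrho(z-o)$. Apply (a) to the chain $SZ(j\delta/\varrho)$, $0\le j\le n$. Since $a(u\circ S)\le a(u)$, equation (3) gives
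$$q_Z(u\circ S)^{1/2}\le\varrho^{-1/2}q_P(u)^{1/2}+Cn^{-2/5}\|u\|.$$
Also $\|u\|\le C(\|u\circ S\|+a(u)^{1/2})$. Together with (2) for $q_Z$, these imply $\|u\|^2\le Cq_P(u)$ for large $n$. Thus $V_z(q_P)\le C$ everywhere, and
$$V_{Sz}(q_P)\le(\varrho^{-1}+Cn^{-2/5})V_z(q_Z).$$
Integrate, noting that $D\setminus SD$ has area $O(1-\varrho)$. □

Fix non-collinear points $\xi_1,\xi_2,\xi_3\in D$. An *excursion* from $z$ visits the three points $z+\ell(\xi_j-z)$, rests for $\lceil\ell^{-2}\rceil$ steps at each, and returns. When $\delta=L/n$, it adds at most $Cn\ell$ steps to a chain.

## 4. The least possible uncertainty

Fix $L>0$. Let $\Gamma$ be the set of 1-Lipschitz curves $\gamma:[0,L]\to D$ with $\gamma(0)=o$, and put $U_*=\inf_\Gamma U_c$.

**Theorem 1.** *The infimum $U_*$ is attained, and $0<U_*<\infty$. Every path of length $L$ satisfies $U(P)\ge U_*$. For every non-constant $\gamma\in\Gamma$ there are $n$-step paths of length $L$ such that $P_n\to\gamma$ uniformly and $U(P_n)\to U_c(\gamma)$. In particular, the optimal uncertainty tends to $U_*$.*

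**Proof.** A function vanishing near a curve also vanishes near all uniformly close curves. So $U_c$ is lower semicontinuous by lemma 1(a), and it attains its minimum on the compact set $\Gamma$. Section 3.1 shows that the minimum is positive and finite. Functions clamped on $P$ vanish at its vertices, so $U(P)\ge U_c(P)\ge U_*$.

Let $\gamma$ have image $K$, and fix a large $R$. In the chain $\gamma(i\delta)$, insert an excursion at the start and after every $\lfloor R\ell/\delta\rfloor$ steps. The resulting chain $Z_n$ has at most $n+Cn/R$ steps, with $C$ independent of $R$.

Extend functions in $H$ boundedly to $H^2(\mathbb R^2)$. If $B$ is the disk of radius $5R\ell$ about the base $z$ of an excursion, scaling gives
$$\int_B(\ell^{-4}u^2+\ell^{-2}|\nabla u|^2)\le C_R\Big(\int_B|\nabla^2u|^2+\ell^{-2}\sum_{j=1}^3u(z+\ell(\xi_j-z))^2\Big),$$
since three non-collinear values determine an affine function. Sum this over a maximal $R\ell$-separated family of bases. The corresponding disks have bounded overlap and cover the $3R\ell$-neighborhood of $K$.

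By lemma 2, every weak limit of functions with bounded $q_{Z_n}$ lies in $H_K$. Lemma 1(b) gives $\limsup U(Z_n)\le U_c(\gamma)$. Lemma 3 then gives paths within $C/R+o(1)$ of $\gamma$, with uncertainty at most $U_c(\gamma)+C/R+o(1)$. Let $R\to\infty$ slowly. The opposite inequality follows from $U(P_n)\ge U_c(P_n)$ and lower semicontinuity. □

## 5. The turning of good paths

**Theorem 2.** *(a) For every $T_0$ there is $c>0$ such that every path of length $L$ with $T(P)\le T_0$ satisfies $U(P)\ge(1+c)U_*$, whatever its number of steps.*

*(b) For every $\varepsilon>0$ and all sufficiently large $n$, every optimal $n$-step path of length $L$ satisfies $T(P)\ge n^{1/12-\varepsilon}$.*

Two lemmas are needed. Two adjacent strands could measure the gradient without turning, so the first lemma finds a piece of the path which has no close neighbor.

**Lemma 4.** *Let $P_j$ be paths of length $L$ with $U(P_j)\to U_*$. Along a subsequence they converge uniformly to a minimizer $\gamma$, and there are $s_0,C>0$ with the following property. For each $j$ and $s\le s_0$ there is a non-vertex $t\in(3s,L-3s)$ such that $P_j$ turns by at most $CsT(P_j)$ on $[t-3s,t+3s]$, and*
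$$|P_j(t')-P_j(t)|\ge3s/2\qquad\text{whenever }|t'-t|\ge3s.$$

**Proof.** Any limit $\gamma$ is a minimizer, by lower semicontinuity. By (5), no curve from $o$ of length less than $L$ can cover its image $K$, since such a curve could be prolonged. In particular $|\gamma'|=1$ almost everywhere.

Fix $b\in K\setminus\{o\}$. Every finite subset of $K$ containing $o$ and $b$ lies in a finite tree of arcs in $K$. This tree can be traversed from $o$ to $b$ in length at most $2\mathcal H^1(K)-|b-o|$. By the Arzelà–Ascoli theorem, so can $K$. Therefore $\mathcal H^1(K)>L/2$. By the area formula, a set of positive length is visited exactly once.

Choose $t_0\in(0,L)$ such that $\gamma(t_0)$ is visited once and $e=\gamma'(t_0)$ is a unit vector. For small $\varrho$ and $J=[t_0-\varrho,t_0+\varrho]$,
$$\int_J(1-e\cdot\gamma')<\varrho/100,\qquad|\gamma(t')-\gamma(t_0)|\ge3\varrho/4\quad(t'\notin J).$$
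The first inequality also holds for $P_j$ when $j$ is large. Apply the maximal inequality to $1-e\cdot P_j'\ge0$ on $J$. It gives a subset of the middle half of $J$, of measure at least $\varrho/2$, whose points $t$ satisfy
$$|P_j(t')-P_j(t)|\ge\min(|t'-t|/2,\ \varrho/8)\qquad\text{for all }t'.$$
The turning on $[t-3s,t+3s]$, integrated over $t$, is at most $6sT(P_j)$. Choose $t$ by averaging, and take $s_0=\varrho/12$. □

The second lemma shows that the plate can rotate about such a piece, however many corners it has. Let $Q=(-1,1)^2$. Fix $\chi\in C_c^\infty(Q)$ equal to one on $\frac12Q$, and put $v_0=y\chi$.

**Lemma 5.** *Let $h$ be piecewise linear on $[-1,1]$, with $h(0)=0$, $|h'|\le\tau$ and $\operatorname{Var}h'\le\tau$, where $\tau$ is small. There is $v\in H^2_0(Q)$ which vanishes on the graph of $h$ and satisfies $\|\nabla^2(v-v_0)\|_2\le C\sqrt\tau$.*

**Proof.** Write $h''=\nu_+-\nu_-$ and $z=x+iy$, and define
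$$W_\pm(z)=\int\log\frac4{|z-t|}\,d\nu_\pm(t),\qquad A(z)=h'(1)-\frac1\pi\int\arg(x+i|y|-t)\,dh'(t).$$
Then $A(x,0)=h'(x)$, $|A|\le2\tau$ and $|\nabla A|\le|\nabla W_+|+|\nabla W_-|$. The flux of $W_\pm$ through almost every level set is at most $2\pi\tau$ in size. So the coarea formula gives
$$\int_{\{0<W_\pm<1\}}|\nabla W_\pm|^2\le2\pi\tau.$$
On $(-1,1)\times(-2,2)$ we have $W_\pm\ge0$ and $\|W_\pm\|_2\le C\tau$. There, $G=(1-W_+)_+(1-W_-)_+$ vanishes near the poles and satisfies $\|G-1\|_{H^1}+\|GA\|_{H^1}\le C\sqrt\tau$.

With $Y=y-h(x)$, put
$$\Phi=\chi\,G(x,Y)\,(-A(x,Y),1)+Y\nabla\chi .$$
This field has compact support in $Q$, is normal to the graph, and satisfies $\|\Phi-\nabla v_0\|_{H^1}\le C\sqrt\tau$. Its curl therefore has $L^2$ norm $O(\sqrt\tau)$, and has integral zero on each of the two parts $Q_\pm$ into which the graph divides $Q$.

The curl is now removed, as in the trace theory of [4]. By Bogovskii's theorem [5, lemma III.3.1], on a domain star-shaped with respect to a disk, every $f\in L^2$ of mean zero is the divergence of an $H^1_0$ field of norm at most $C\|f\|_2$. The constant depends only on the diameters of the domain and the disk. Rotating the field by a right angle gives the same statement for the curl.

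The sets $Q_\pm$ are star-shaped with respect to fixed disks. Subtracting the two corrections from $\Phi$ leaves a gradient $\nabla v$, with $v\in H^2_0(Q)$. It is still normal to the graph, so $v=0$ there. □

**Proof of theorem 2.** In lemma 4, take the origin at $P_j(t)$ and the $x$-axis along $P_j'(t)$. If $\tau=CsT(P_j)$ is small, the path meets $sQ$ in a single graph. Rescale the functions of lemma 5 by $v\mapsto s\,v(\cdot/s)$, keeping their names. This gives a function $v_j$ which vanishes on all of $P_j$, with
$$\|\nabla^2(v_j-v_0)\|_2+s^{-1}\|\nabla(v_j-v_0)\|_2+s^{-2}\|v_j-v_0\|_2\le C\sqrt\tau.\tag{6}$$

(a) Suppose $U(P_j)\to U_*$ and $T(P_j)\le T_0$. Fix a small $s$. Along a subsequence the coordinate frames converge and $v_j\rightharpoonup v$. Let $K$ be the image of the limit curve. On the disk of radius $s/2$ we have $v_0=y$, so (6) and (4) show that $v\notin H_K$. Subtract from $v$ its $a$-orthogonal projection on $H_K$, and call the result $w\ne0$.

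If $u$ vanishes near $K$ and $\alpha\in\mathbb R$, then $u+\alpha v_j$ vanishes on $P_j$ for large $j$. Hence
$$\limsup q_{P_j}(u+\alpha v_j)\le\lambda a(u+\alpha v)+C\alpha^2.$$
By density and lemma 1(a),
$$\liminf U(P_j)\ge U_*+\frac{\|w\|_2^2}{\lambda a(w)+C}>U_*,$$
a contradiction.

(b) Put $\eta=\varepsilon/10$, where we may assume $\varepsilon<1/12$. Suppose that optimal paths $P=P_n$ satisfy $T(P)\le n^{1/12-10\eta}$ for infinitely many $n$. By theorem 1, lemma 4 applies. Take $s=n^{-1/12+5\eta}$, so that $\tau\le Cn^{-5\eta}$.

Form a chain $Z$ by inserting one excursion at a vertex within $\delta$ of the origin. Let $\phi(u)$ be the $y$-slope of the affine interpolant of $u$ at the three excursion points. Then
$$q_Z\ge q_P+\phi^2/C,\qquad\phi(v_0)=1,\qquad|\phi(u)|\le Cn^\eta\|u\|,$$
the last by the Hölder embedding with exponent $1-3\eta$. Let $g$ represent $\phi$ in the inner product $q_P$. By (2), $q_P(g)\le Cn^{2\eta}$. The formula for a rank-one update gives
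$$U(P)-U(Z)\ge\frac{\|g\|_2^2}{C+q_P(g)}\ge cn^{-2\eta}\|g\|_2^2.\tag{7}$$

Since $v_n$ vanishes on $P$, we have $\lambda a(g,v_n)=\phi(v_n)$. By (6), it follows that $\lambda a(g,v_0)=1+o(1)$.

Put $d=sn^{-3\eta}$. Let $\zeta$ be a standard cutoff, zero within distance $d$ of $\partial D$ and one beyond distance $3d$. By convexity, the boundary layer has area $O(sd)$ inside $sQ$, and $|\nabla^2v_0|\le C/s$. So inserting $\zeta$ in the integral $a(g,v_0)$ changes it by $O(n^\eta\sqrt{d/s})=o(1)$. Two integrations by parts bound the modified integral by $C\|g\|_2/d^2$. Thus $\|g\|_2\ge cd^2$.

The gain in (7) is therefore at least $cn^{-1/3+6\eta}$. Lemma 3 turns $Z$ into an $n$-step path at a loss of $O(n^{-1/3})$. This contradicts optimality. □

## 6. The critical detour and the wavelength

Suppose now that $o=(0,0)$ and that $I=[0,1]\times\{0\}$ lies in the interior of $D$. For $\mu>0$, a *$\mu$-crossing* is an $n$-step path of length at most $1+\mu\ell$ whose last point has $x\ge1$. Let $\theta(s)$ be the $y$-component of its unit tangent, extended by zero, and $\hat\theta$ the unitary Fourier transform of $\theta$.

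The limit problem is a plate hinged on $I$ whose rotation is resisted by springs. For a smooth positive function $\kappa$ on $[0,1]$, define
$$q_\kappa(u)=\lambda a(u)+\int_0^1\kappa(x)\,u_y(x,0)^2dx\quad(u=0\text{ on }I),\qquad M(k)=\inf_{\int\kappa\le k}U(q_\kappa),$$
and set $M(0)=\infty$.

**Theorem 3.** *The least uncertainty of a $\mu$-crossing converges to*
$$M\big(\tfrac83\lambda^{2/3}\mu\big).$$
*This is finite, and decreases strictly from $\infty$ to $U_c(I)$ as $\mu$ runs over $(0,\infty)$. Put $\omega_n=(n/8\lambda)^{1/3}$. Every sequence of $\mu$-crossings attaining the limit satisfies $\|\theta\|_2^2\sim2\mu\ell$ and, for each $\varepsilon>0$,*
$$\int_{||\omega|-\omega_n|>\varepsilon\omega_n}|\hat\theta(\omega)|^2d\omega=o(\|\theta\|_2^2).$$

The selected wavelength is thus $2\pi/\omega_n=4\pi(\lambda/n)^{1/3}$, whatever $D$ and $\mu$ are. The proof occupies the rest of this section.

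### 6.1. The limit problem

On the functions in $H$ which vanish on $I$, the trace $u\mapsto u_y(\cdot,0)$ maps onto $H^{1/2}(0,1)$ and has a bounded right inverse $\mathcal E$. Its kernel is $H_I$, by Poincaré's inequality on disks centered on $I$ and lemma 2.

**Lemma 6.** *On $(0,\infty)$, $M$ is finite, continuous and strictly decreasing, with limits $\infty$ and $U_c(I)$.*

**Proof.** Each $q_\kappa$ is coercive, so $M$ is finite. The variance $V_z(q_\kappa)$ is a supremum of affine functions of $\kappa$, so $M$ is convex. Restricting $q_\kappa$ to $H_I\oplus\mathbb Ry$ gives
$$M(k)\ge U_c(I)+k^{-1}\int_Dy^2.$$
Lemma 1(b), applied to constants $\kappa\to\infty$, gives $M(k)\to U_c(I)$. A convex non-increasing function which never reaches its limit is strictly decreasing. □

Fix a smooth even probability density $\rho$, supported in $[-1,1]$, whose characteristic function is non-negative. Write $\rho_\sigma=\sigma^{-1}\rho(\cdot/\sigma)$. For a finite set $F\subset[0,1]$ containing 0 and 1, let $X_F$ consist of the functions
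$$u=u_0+y\,g(x),\qquad u_0\text{ smooth and zero near }I,\quad g\in C_c^\infty([0,1]\setminus F).$$

**Lemma 7.** *Let $\kappa$ be a measure on $[0,1]\setminus F$ of mass at most $k$, where $k>0$. The form $q(u)=\lambda a(u)+\int g^2d\kappa$ on $X_F$ satisfies $U(q)\ge M(k)$.*

**Proof.** Assume $U(q)<\infty$. The lower semicontinuous envelope $\bar q$ of $q$ in $H$ has the same variances as $q$, so it is positive definite by (2). Put
$$T_\epsilon g(x)=\int g(\epsilon+(1-2\epsilon)x+\epsilon z)\rho(z)\,dz.$$
Define $\kappa_\epsilon$ by $\int\psi\kappa_\epsilon=\epsilon\int\psi+\int T_\epsilon\psi\,d\kappa$. It is a smooth positive density of mass at most $k+\epsilon$.

Suppose $u_\epsilon\rightharpoonup u$, where these functions vanish on $I$ and have normal traces $g_\epsilon$ and $g$. The smooth functions $T_\epsilon g_\epsilon$ converge weakly to $g$ in $H^{1/2}$, and Jensen's inequality gives
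$$\int(T_\epsilon g_\epsilon)^2d\kappa\le\int g_\epsilon^2\kappa_\epsilon.$$
Points have zero $H^{1/2}$ capacity. Both properties therefore survive multiplication by suitable smooth cutoffs with values in $[0,1]$ which vanish near $F$.

By Mazur's lemma, there are $\tilde g_j\in C_c^\infty([0,1]\setminus F)$ converging strongly to $g$, with $\limsup\int\tilde g_j^2d\kappa\le\liminf\int g_\epsilon^2\kappa_\epsilon$. The functions $u+\mathcal E(\tilde g_j-g)$ converge to $u$ in $H$, and each is a limit of members of $X_F$ with the same normal trace. Hence $\bar q(u)\le\liminf q_{\kappa_\epsilon}(u_\epsilon)$. Lemmas 1(b) and 6 complete the proof. □

### 6.2. A lower bound for all crossings

Define
$$\beta(\nu)=\frac{4\lambda|\nu|}{1+4\lambda|\nu|^3}.$$
Its maximum is $\frac43\lambda^{2/3}$, attained only at $|\nu|=(8\lambda)^{-1/3}=\ell\omega_n$.

**Lemma 8.** *If a sequence of $\mu$-crossings satisfies $k_n:=\ell^{-1}\int\beta(\ell\omega)|\hat\theta(\omega)|^2d\omega\to k$, then $\liminf U(P_n)\ge M(k)$.*

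**Proof.** Pass to a subsequence realizing the lower limit, and write $P=P_n$. Put $E(s)=P(s)-(s,0)$, extended by constants to $\mathbb R$. Since $|E'|^2=2(1-P_1')$ along the path,
$$\|\theta\|_2^2\le\|E'\|_2^2\le2\mu\ell.\tag{8}$$
Fix a small $\epsilon>0$ and put $r=\ell/\epsilon^2$. The constants $C$ below do not depend on $\epsilon$, and the estimates hold for large $n$.

Along a subsequence, the measures $\ell^{-1}|E'|^2ds$ converge weakly. Let $F$ consist of 0, 1 and the atoms of the limit of mass at least $\epsilon^4$. For each compact $S\subset[0,1]\setminus F$, eventually
$$\int_{s-3r}^{s+3r}|E'|^2\le\epsilon^4\ell\qquad(s\in S).\tag{9}$$

*Step 1: straightening the slow motion.* Let $\sigma=(r^2+y^2)^{1/2}$ and $A(s,y)=(\rho_\sigma*E)(s)$. For $j=1,2$, the $j$th derivatives of $A$ are convolutions of $E'$ with kernels bounded by $C\sigma^{-j}$ and supported in $[-\sigma,\sigma]$. Thus
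$$|\nabla A|\le C\sigma^{-1/2}\|E'\|_{L^2(s-\sigma,s+\sigma)},\qquad\int|\nabla^2A|^2ds\le C\ell/\sigma^2.$$
Also $|A|\le C\sqrt\ell$. Let $\chi_0$ be a fixed cutoff, equal to one near $I$ and supported in the interior of $D$. Then $\Psi=\mathrm{id}+\chi_0A$ satisfies
$$\|\nabla\Psi-\mathrm{Id}\|_\infty+\|\nabla^2\Psi\|_2\le C\epsilon.\tag{10}$$
So $\Psi$ is a diffeomorphism of $D$, and it tends uniformly to the identity. The integral of $|\nabla^2\Psi|^2$ outside any fixed neighborhood of $I$ tends to zero.

Put $B=E-\rho_r*E$, so that $P(s)=\Psi(s,0)+B(s)$ and $\|B\|_2\le r\|E'\|_2\le C\epsilon^{-2}\ell^{3/2}$. Write $\Psi^{-1}(P(s))=(s,0)+\tilde B(s)$. By (10), $|\tilde B|\le2|B|$. By (9), $|B|\le\epsilon\ell$ on $S$, and $|\nabla A|\le C\epsilon^3$ within distance $\ell$ of $S\times\{0\}$. Therefore
$$|\tilde B|\le2\epsilon\ell\ \text{ on }S,\qquad\|\tilde B-B\|_{L^2(S)}\le C\epsilon\ell^{3/2}.\tag{11}$$

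*Step 2: following part of the fast motion.* Let $h=B_2$. The choice of $\rho$ gives $|\omega\hat h|\le|\hat\theta|$. Define $W(x,y)$ through its Fourier transform in $x$:
$$\hat W(\omega,y)=\frac{(1+|\omega y|)e^{-|\omega y|}}{1+4\lambda|\ell\omega|^3}\,\hat h(\omega).$$
The profile in the numerator has bending energy $4|\omega|^3$. Since $n=\ell^{-3}$, Plancherel's theorem gives
$$\lambda\int_{\mathbb R^2}|\nabla^2W|^2+n\|h-W(\cdot,0)\|_2^2=\ell^{-1}\!\int\beta(\ell\omega)|\omega\hat h|^2d\omega\le k_n.\tag{12}$$
The definition of $W$ and (8) also give $\|W\|_\infty\le C\epsilon^{-2}\ell$ and
$$\|\nabla^jW(\cdot,y)\|_2\le C\ell^{3/2-j}\ \ (j=1,2,3),\qquad\|\nabla^2W(\cdot,y)\|_2\le C\sqrt\ell/|y|.$$
In particular $W\rightharpoonup0$ in $H$, and its energy concentrates on the line $y=0$.

Let $N(s)$ be the maximum of $|\nabla W|$ within distance $\ell$ of $(s,0)$. The scaled Sobolev inequality gives
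$$N(s)^2\le C\sum_{j=1}^3\ell^{2j-4}\int_{|z-(s,0)|<2\ell}|\nabla^jW|^2,$$
so $\|N\|_2\le C\sqrt\ell$. The same inequality about an arbitrary center gives $\|\nabla W\|_\infty\le C$. By (11), the residual $e(s)=\tilde B_2(s)-W((s,0)+\tilde B(s))$ satisfies
$$\sqrt n\,\|e-(h-W(\cdot,0))\|_{L^2(S)}\le C\epsilon.\tag{13}$$

*Step 3: test functions.* For $u=u_0+yg\in X_F$, put $v=u-gW$ and $u_n=v\circ\Psi^{-1}$. These are bounded in $H$ and converge uniformly to $u$. Along the path, $u_n(P(s))=g(s+\tilde B_1(s))\,e(s)$. So (3) gives
$$\sum_iu_n(p_i)^2\le n\int g^2e^2ds+o(1).$$
The chain rule and (10) give
$$a(u_n)\le(1+C\epsilon)a(v)+C\epsilon^{-1}\int_D|\nabla v|^2|\nabla^2\Psi|^2.$$
Here $a(v)=a(u)+\int_Dg^2|\nabla^2W|^2+o(1)$, and
$$|\nabla v|\le C|g|+|\nabla u_0|+|yg'|+o(1).$$
The terms $|\nabla u_0|$ and $|yg'|$ are continuous and vanish on $I$, so they contribute $o(1)$. Altogether,
$$q_P(u_n)\le(1+C\epsilon)\Big(\lambda a(u)+\int g(x)^2d\kappa_n\Big)+o(1),$$
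where
$$\kappa_n=\big(\lambda|\nabla^2W|^2+C\epsilon^{-1}|\nabla^2\Psi|^2\big)dx\,dy+n\,e(s)^2ds,$$
with the last term placed on the $x$-axis.

The measures $\kappa_n$ do not depend on $u$. On $([0,1]\setminus F)\times\mathbb R$, a subsequence converges vaguely to a measure carried by $I$. By (10), (12) and (13), its mass is at most $k+C\epsilon$. Lemmas 1(a) and 7 give
$$\liminf U(P_n)\ge\frac{M(k+C\epsilon)}{1+C\epsilon}.$$
Let $\epsilon\to0$. □

### 6.3. Crossings which attain the bound

**Lemma 9.** *If $\kappa$ is smooth and positive and $\int\kappa<\frac83\lambda^{2/3}\mu$, there are $\mu$-crossings with $\limsup U(P_n)\le U(q_\kappa)$.*

**Proof.** Extend $\kappa$ smoothly, let $\delta=(1+\mu\ell)/n$, and put
$$h(x)=\sqrt{6\kappa(x)/n}\,\sin\omega_nx.$$
The graph of $h$ over $[0,1+2\delta]$ has length $1+(\frac38\lambda^{-2/3}\int\kappa+o(1))\ell$, which is less than $n\delta$. Divide it into $n$ equal arcs and apply lemma 3(a). The result is a $\mu$-crossing $P_n$.

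Suppose $u_n\rightharpoonup u$ with $q_{P_n}(u_n)$ bounded. Put
$$\mathcal A_n=n\int_0^1u_n(x,h(x))^2dx,\qquad\mathcal B_n=\lambda a(u_n-u).$$
By (3), $\mathcal A_n$ is bounded, so $u=0$ on $I$, and
$$q_{P_n}(u_n)\ge\lambda a(u)+\mathcal A_n+\mathcal B_n-o(1).$$

We use oscillating test functions, as is customary in homogenization. Let $g=u_y(\cdot,0)$, take $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|_2=1$, and put $\varphi_n=\sqrt n\,\varphi\sin\omega_nx$. The functions $\partial_yu_n(x,th(x))$ converge to $g$ in $L^2(0,1)$, uniformly in $0\le t\le1$. Hence
$$\int\big(u_n(x,h(x))-u_n(x,0)\big)\varphi_n\,dx\longrightarrow\tfrac12\int\sqrt{6\kappa}\,g\varphi.\tag{14}$$
The first term on the left is at most $\sqrt{\mathcal A_n/2}+o(1)$ in absolute value.

For the second term, apply the trace inequality
$$\int4|\omega|^3|\hat f(\omega,0)|^2d\omega\le\int_{\mathbb R^2}|\nabla^2f|^2$$
to $f=\chi_0(u_n-u)$. This inequality follows from Cauchy–Schwarz in the second frequency variable. We have $f(\cdot,0)\to0$ in $L^2$ and $\int|\hat\varphi_n|^2/(1+4|\omega|^3)\,d\omega\to\lambda$. So the second term is at most $\sqrt{\mathcal B_n}+o(1)$ in absolute value.

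The left side of (14) is thus at most $\sqrt{\frac32(\mathcal A_n+\mathcal B_n)}+o(1)$. Taking the supremum over $\varphi$ gives $\liminf(\mathcal A_n+\mathcal B_n)\ge\int\kappa g^2$. Now apply lemma 1(b). □

**Proof of theorem 3.** By (8), $k_n\le2\mu\max\beta=\frac83\lambda^{2/3}\mu$. Lemmas 6, 8 and 9 therefore give the stated limit. If a sequence attains it, lemma 8 and the strict monotonicity of $M$ force $k_n\to2\mu\max\beta$. The measures $\ell^{-1}|\hat\theta|^2d\omega$ have mass at most $2\mu$, and $\beta$ is bounded away from its maximum outside any neighborhood of its two maximizers. Both assertions about $\theta$ follow. □

## 7. Examples

### 7.1. Sampling around the rim of the disk

Let $D$ be the unit disk, $o\in\partial D$ and $L=2\pi$. By Boggio's formula [6], the clamped biharmonic Green function has diagonal $(1-|z|^2)^2/16\pi$. Its integral is $1/48$. Theorem 1 thus gives paths converging to the rim whose uncertainty tends to $1/(48\lambda)$.

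Samples taken exactly on the rim also fail to detect the biharmonic functions $r^m(1-r^2)\cos m\vartheta$ and $r^m(1-r^2)\sin m\vartheta$. These are $a$-orthogonal to each other and to $H_0^2(D)$, and each non-zero one satisfies
$$\frac{\|w\|_2^2}{a(w)}=\frac1{4(2m+1)(m+1)(m+2)(m+3)}.$$
By partial fractions, these ratios sum to $\frac2{15}(2\ln2-1)$. So any number of samples on the rim leaves an uncertainty of at least
$$1+\tfrac{32}5(2\ln2-1)\approx3.47$$
times the limit $1/(48\lambda)$ reached by paths of the same length as the rim.

### 7.2. Oscillating at the wrong frequency

Suppose the spectrum of $\theta$ for a sequence of $\mu$-crossings concentrates at $\pm t\omega_n$. By lemma 8, the sequence does asymptotically no better than an optimal crossing whose detour is multiplied by $3t/(2+t^3)$. Doubling the frequency therefore wastes at least 40% of the detour.

If the spectrum concentrates at frequencies much lower or much higher than $n^{1/3}$, then $k_n\to0$ and the uncertainty tends to infinity. The same detour, spent at frequency $\omega_n$, keeps it bounded.

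## 8. Summary

For thin-plate regularization in a convex planar domain, the least uncertainty available to sampling paths of a given length is that of an optimally clamped plate. It is approached as the step tends to zero, but not by paths of bounded total turning. For a straight crossing, the transition to the clamped value occurs at a detour of order $n^{-1/3}$, and at that order the wavelength $4\pi(\lambda/n)^{1/3}$ is forced.

The results concern small steps and global optimality, so they do not describe the incremental computation in [9]. The exponent $1/12$ is not claimed to be sharp. Whether unconstrained optimal paths select the same wavelength as crossings remains open.
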